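# Barlow Twins Converges in the Kernel Regime at a Width Independent of the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel models of self-supervised learning are usually justified through the neural tangent kernel (NTK). For the Barlow Twins loss, Fleissner, Anil and Ghoshdastidar proved that the NTK of a wide two-layer network is nearly constant until the loss reaches a fixed tolerance. They assume that the initial loss is below one and that the NTK matrix is positive definite. We remove the first assumption altogether, and show that the second can be replaced by a condition on the leading part of the spectrum. From standard Gaussian initialization, the loss converges to zero and the NTK remains nearly constant for all time, at every fixed depth, for smooth activations and for ReLU. Under the spectral condition, width and training time are polynomial in a single inverse eigenvalue and have no further dependence on the sample size. We deduce a bound on the population loss that vanishes as sample size and width grow, at any relative speed.

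## 1 INTRODUCTION

Self-supervised learning (SSL) trains a representation on pairs $(x,x^+)$ of augmented views of unlabeled data. Barlow Twins (Zbontar et al., 2021) asks that the cross-correlation of the two embeddings be the identity, which aligns the views and rules out collapse. Much of its theory concerns kernel models. These describe a neural network only if its NTK (Jacot et al., 2018) barely moves during training.

Fleissner et al. (2025) gave the first proof of this property for Barlow Twins. They consider one hidden layer of width $M$ and $N$ training pairs. They assume that the initial loss satisfies $\mathcal L(0)<1$ and that the initial NTK matrix has smallest eigenvalue at least $\lambda>0$. The loss then reaches a tolerance $\delta$ at a width-independent time, and until then the NTK changes by $O(R^2/\sqrt M)$. Their radius $R$ is exponential in $N/\lambda$ and diverges as $\delta\to0$. They conjecture that $\mathcal L(0)<1$ is unnecessary, and they leave open deep networks and a rigorous treatment of ReLU. Their experiments also indicate that the kernel regime sets in at a width insensitive to $N$, which their bounds do not explain.

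In this paper we prove the conjecture, for deep networks and including ReLU, and we account for the experimental observation. The difficulty is that the loss has saddle points at the levels $1,\dots,K$, where $K$ is the embedding dimension. The assumption $\mathcal L(0)<1$ starts the flow below all of them. We show that a random start passes all of them in polynomial time once the cross-moment operator has enough significant positive eigenvalues. The argument combines Liouville's determinant formula with a small-ball estimate that holds uniformly over trajectories.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, and Section 5 explains the main argument in the kernel model. Section 6 treats generalization. Complete proofs are in the appendices.

## 2 RELATED WORK

Simon et al. (2023) solve the linearized Barlow Twins dynamics from aligned initialization, and treat small generic initialization informally. Anil et al. (2024) bound the change of the NTK under contrastive losses over a limited time. The closest work is Fleissner et al. (2025), also surveyed by Esser et al. (2025). We keep their loss and their goal of confining the weights to a ball. We know of no later result that removes their assumptions.

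Uniform-in-time kernel approximations usually rely on strong convexity in the outputs or on a Polyak–Łojasiewicz inequality (Chizat et al., 2019; Liu et al., 2022). Both fail here. Plenk et al. (2026) treat cross-entropy, which is convex in the outputs. Bowman and Montúfar (2022) use only the top of the spectrum to study underparameterized networks under the squared loss. Our estimates on random networks adapt arguments of Arora et al. (2019), Allen-Zhu et al. (2019) and Daniely et al. (2016).

Gradient methods almost surely avoid strict saddles (Lee et al., 2019), but without added noise they can need exponential time to pass a sequence of them (Du et al., 2017). Bounding the length of a trajectory by a gradient inequality is an idea of Łojasiewicz; see Kurdyka (1998), and Josz (2023) for several critical values. Theorem 4.3 combines an explicit inequality of this kind with saddle avoidance. Theorem 4.2 needs a different argument, whose last step borrows the net and small-ball method of random matrix theory (Rudelson and Vershynin, 2008).

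## 3 FORMAL SETUP

List the unit vectors $x_1,\dots,x_N,x_1^+,\dots,x_N^+\in\mathbb R^d$ as $z_1,\dots,z_{2N}$. For $f:\mathbb R^d\to\mathbb R^K$, let $F\in\mathbb R^{2N\times K}$ have rows $f(z_i)^\top/\sqrt{2N}$, and let $S$ be the permutation matrix that exchanges the two views. The cross-moment matrix and the loss are
$$C=F^\top SF=\frac1{2N}\sum_{n=1}^N\big(f(x_n)f(x_n^+)^\top+f(x_n^+)f(x_n)^\top\big),\qquad \mathcal L=\ell(F)=\|C-I\|_F^2 .$$
With $E=I-C$ we have $\nabla\ell(F)=-4SFE$. Unmarked norms are Euclidean or operator norms.

The network has $L\ge1$ hidden layers of width $M$:
$$a^0=x,\qquad h^j=V^ja^{j-1},\qquad a^j=\phi(h^j)/\sqrt M\quad(1\le j\le L),\qquad f=V^{L+1}a^L .$$
All weights are trained. They form a vector $\theta$, whose initial value $\theta_0$ has independent $\mathcal N(0,\sigma^2)$ entries. The activation is either ReLU or *smooth*, meaning non-constant and $C^2$ with $\phi'$ and $\phi''$ bounded. Constants $c,c_1,C_0,C_1,\dots$ depend only on $L,\phi,\sigma$, and $c$ may change between occurrences.

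Gradient flow is $\dot\theta=-J^*\nabla\ell(F)$, where $J$ is the Jacobian of $\theta\mapsto F$. For ReLU we follow Bolte and Pauwels (2021). A Jacobian is any convex combination of outputs of backpropagation, with $\phi'(0)\in[0,1]$ chosen freely for each neuron and input. A gradient flow is a locally absolutely continuous curve that satisfies the equation for almost every $t$, with some Jacobian.

The derivative of a preactivation vanishes almost everywhere on its zero set. Hence, for both kinds of activation and almost every $t$,
$$\dot F=-JJ^*\nabla\ell(F),\qquad \dot{\mathcal L}=-\|\dot\theta\|^2. \tag{1}$$
Local solutions exist because the right side of the flow is upper semicontinuous with nonempty compact convex values (Aubin and Cellina, 1984). They extend to all times because (1) gives $\|\theta(t)-\theta_0\|^2\le t\mathcal L(0)$. Our results hold for all solutions simultaneously.

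The NTK is $K_t(x,x')_{kl}=\langle\nabla_\theta f_k(x),\nabla_\theta f_l(x')\rangle$, evaluated at $\theta(t)$. To describe its infinite width limit, set $\Sigma^0(x,x')=\Theta^0(x,x')=x^\top x'$ and
$$\Sigma^j=\mathbb E[\phi(u)\phi(u')],\qquad\dot\Sigma^j=\mathbb E[\phi'(u)\phi'(u')],\qquad\Theta^j=\Sigma^j+\sigma^2\dot\Sigma^j\Theta^{j-1}.$$
Here $(u,u')$ is centered Gaussian, with covariance $\sigma^2$ times the Gram matrix of $\Sigma^{j-1}$ on $x,x'$. Define
$$\Theta=\frac{(\Theta^L(z_i,z_j))_{ij}}{2N},\qquad\Sigma=\frac{(\Sigma^L(z_i,z_j))_{ij}}{2N},\qquad\Gamma=\Theta^{1/2}S\Theta^{1/2}.$$
The trace $b=\operatorname{tr}\Theta$ is a constant. Let $\lambda_1\ge\lambda_2\ge\dots$ and $\gamma_1\ge\gamma_2\ge\dots$ be the eigenvalues of $\Theta$ and $\Gamma$. The matrix $\Gamma$ represents the cross-moment operator of the NTK features, and it is indefinite in general.

## 4 MAIN RESULT

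Fix a failure probability $\epsilon\in(0,1/2)$ and write $\bar K=K+\log(1/\epsilon)$. Our assumption concerns only the data and the limiting kernel.

**Definition 4.1 (Rich spectrum).** Let $r\le N$ and $0<\tau\le1/e$. The data are *$(r,\tau)$-rich* if
$$\gamma_r\ge\tau,\qquad \sum_{i>2r}\lambda_i\le\frac1{C_0\bar K^2},\qquad r\ge C_0\bar K^3\log^2(1/\tau).$$

This allows $\Theta$ to be singular. Section 6 gives distributions for which one pair $(r,\tau)$ serves for all large $N$.

**Theorem 4.2 (Global convergence, uniformly in the sample size).** There are constants $C_0,C_1$ and an absolute constant $p$ with the following property. Let the data be $(r,\tau)$-rich, let $M\ge(\tau\epsilon)^{-p}$, and put
$$T=\frac{C_1\bar K\log(1/\tau)}{\tau},\qquad R=\sqrt{C_1\bar KT}.$$
With probability at least $1-\epsilon$, gradient flow satisfies
$$\int_0^\infty\|\dot\theta\|\,dt\le R,\qquad\text{and}\qquad \mathcal L(t)\le\tfrac14e^{-6(t-T)/T}\quad\text{for all }t\ge T.$$
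In particular, the weights converge to a point of zero loss.

See Appendix A.1 for the proof. In our normalization, the eigenvalue assumption of Fleissner et al. (2025) becomes $\Theta\succeq\mu I$ with $\mu=\lambda/(2N)$. We may take $\mu\le 1/e$. Then $\Gamma$ is congruent to $S$ and $\|\Gamma^{-1}\|\le1/\mu$, so $\gamma_N\ge\mu$. The data are therefore $(N,\mu)$-rich as soon as $N\ge C_0\bar K^3\log^2(1/\mu)$.

The next theorem covers the remaining sample sizes. Its condition $N\ge K$ is necessary for zero loss, since $C$ has at most $N$ positive eigenvalues.

**Theorem 4.3 (No assumption on the initial loss is needed).** Let $N\ge K$ and $\Theta\succeq\mu I$ with $0<\mu\le1$. Put $R=C_2\bar K/\sqrt\mu$, and let $M\ge C_3(\bar K/(\mu\epsilon))^{16}$.

1. With probability at least $1-\epsilon$, we have $\int_0^\infty\|\dot\theta\|\,dt\le R$.
2. If $\phi$ is smooth, then almost surely on this event $\mathcal L(t)\to0$.
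3. For both kinds of activation there are $T_0$ and $M_0$, independent of the width, such that for $M\ge M_0$, with probability at least $1-2\epsilon$, we have $\mathcal L(t)\le\frac14e^{-2\mu(t-T_0)}$ for all $t\ge T_0$.

Appendix A.2 contains the proof. Both theorems confine the weights to a fixed ball for all time, which has the following consequence (Appendix A.3).

**Corollary 4.4 (Constancy of the NTK for all time).** Let $\nu=1$ for smooth activations and $\nu=1/3$ for ReLU. In the setting of either theorem, for any fixed unit vectors $x,x'$, with probability at least $1-2\epsilon$,
$$\sup_{t\ge0}\|K_t(x,x')-K_0(x,x')\|_F\le\frac{cK}{\sqrt\epsilon}\Big(\frac R{\sqrt M}\Big)^{\nu}\sqrt{\log M}.$$
For $L=1$ and smooth $\phi$, the logarithmic factor can be omitted.

**Remark 4.5 (The earlier assumption is restrictive).** The condition $\mathcal L(0)<1$ forces $\|F(0)\|_F^2\ge\operatorname{tr}C(0)>K-\sqrt K$. For a two-layer tanh network with $\sigma=1$, the mean of $\|F(0)\|_F^2$ is below $K/2$. By Gaussian concentration, the condition has probability $e^{-\Omega(K)}$ at infinite width, on every dataset.

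## 5 PROOF SKETCH FOR THE KERNEL MODEL

Suppose that the kernel equals $\Theta$ at all times, and write $F=\Theta^{1/2}W$. In an eigenbasis of $\Gamma$, the rows $w_i\in\mathbb R^K$ of $W$ obey $\dot w_i=4\gamma_iEw_i$. Thus $w_i(t)=U_{\gamma_i}(t)w_i(0)$, where
$$\dot U_z=4zE(t)U_z,\qquad U_z(0)=I. \tag{2}$$
Richness provides an interval $[\gamma,2\gamma]$ that contains many eigenvalues. Suppose the loss stays above $1/4$ for a long time. We reach a contradiction in three steps.

1. The identity $\frac{d}{dt}W^\top W=8C(I-C)\preceq2I$ limits the growth of $W$. We use it to show that eigenvalues of $C$ above one contribute little to $\int\operatorname{tr}E$. This integral must therefore become large.
2. By Liouville's formula, $\det U_z=\exp(4z\int\operatorname{tr}E)$. So $U_{\gamma_i}$ becomes large for every eigenvalue in the interval. The rows $w_i(t)$ stay bounded, so each $w_i(0)$ is almost orthogonal to a direction that $U_{\gamma_i}$ expands.
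3. These directions depend on the initialization in a complicated way. However, for every path $E(\cdot)$, the map $z\mapsto U_z$ is close to a polynomial of low degree. A union bound shows that no such polynomial is almost orthogonal to so many Gaussian vectors.

We follow each row only until its propagator is polynomially large. Errors are then amplified by polynomial factors, which is why polynomial width suffices.

## 6 IMPLICATIONS FOR THE GENERALIZATION ERROR

Let the pairs be drawn independently from a fixed distribution, and let $\Psi$ be a feature map of $\Theta^L$. Denote by $\bar\gamma_1\ge\bar\gamma_2\ge\dots$ the positive eigenvalues of
$$\bar\Gamma=\tfrac12\mathbb E[\Psi(x)\Psi(x^+)^*+\Psi(x^+)\Psi(x)^*].$$
The population loss is $\bar{\mathcal L}(f)=\|\bar C(f)-I\|_F^2$, where $\bar C$ replaces the average in $C$ by an expectation.

**Corollary 6.1 (One width for all sample sizes).** Suppose that $\bar\Gamma$ has infinitely many positive eigenvalues and that $\liminf_r r^{-1/2}\log(1/\bar\gamma_r)=0$. For every $K$ and $\epsilon$ there are $N_0,M_0,T,R,B$ such that the following holds for all $N\ge N_0$ and all $M\ge M_0$. With probability at least $1-3\epsilon$, the conclusions of Theorem 4.2 hold, and the limiting network $f_\infty$ satisfies
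$$\bar{\mathcal L}(f_\infty)\le B\Big(\frac1N+\frac{\log M}{M^{\nu}}\Big).$$

We prove this in Appendix B. The number of samples may far exceed the number of weights. By comparison, the bound of Fleissner et al. (2025) involves their radius $R$, which grows with $N$.

**Remark 6.2 (An example).** Take $L=1$, ReLU and $d\ge3$. Draw $x,x^+$ independently and uniformly from a spherical cap of fixed radius less than $\pi/2$, whose center is uniform.

By the Funk–Hecke formula, $\bar\Gamma$ has eigenvalues $\mu_k\alpha_k^2$ of multiplicity at least $k$. Here $\mu_k$ and $\alpha_k$ are the degree-$k$ eigenvalues of the NTK and of averaging over the cap. For even $k$ we have $\mu_k\asymp k^{-d}$ (Bietti and Mairal, 2019). The even part of the cap's indicator has a jump, so the $\alpha_k$ with $k$ even cannot decay faster than every power. Hence $\log(1/\bar\gamma_k)=O(\log k)$ along a subsequence, and the corollary applies.

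## 7 DISCUSSION

**Quantitative limitations.** We have not optimized exponents, and the proof gives $p=800$. The bounds show which quantities govern the width, but they do not predict practical widths. For $N$ between $K$ and roughly $K^3\log^2(1/\mu)$, we obtain no explicit convergence time. In that range, for ReLU, we prove constancy of the NTK at polynomial width, but zero loss only at sufficiently large width.

**Other losses.** Like Simon et al. (2023) and Fleissner et al. (2025), we study the symmetrized loss without batch normalization. Our argument uses the form of (2), and does not directly cover normalized losses or VICReg.

**Conclusion.** The kernel description of Barlow Twins holds from ordinary random initialization and throughout training. For data with a rich spectrum, a sufficient width is determined by the leading eigenvalues, however many samples there are.

# Supplementary Materials

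## A PROOFS FROM SECTION 4

We use three lemmas from Appendix C, none of which involves the loss. Let $\hat\Sigma$ have entries $\langle a^L(z_i),a^L(z_j)\rangle/(2N)$, evaluated at initialization. Given the hidden layers, the columns of $F(0)$ are independent $\mathcal N(0,\sigma^2\hat\Sigma)$ vectors.

### A.1 Proof of Theorem 4.2

Put $\Lambda=\log(1/\tau)$, $\beta=1/(C_0\bar K^2)$, $\eta=\tau^{90}$ and $\zeta=\tau^{80}$. We fix a constant $c_1$ in Part 1, then take $C_1\ge\max(80,2c_1)$ large, and finally take $C_0$ large. Since $\sum_i|\gamma_i|\le b$, richness gives
$$C_0\bar K^3\Lambda^2\le r\le b/\tau. \tag{3}$$
By the choice of $C_0$, we may thus assume that $\tau$, $\tau\bar K$ and $\tau R$ are smaller than any given constant, and that $r,T\le\tau^{-2}$.

With $p=800$, Lemma C.2 applies with radius $R$, accuracy $\eta$ and failure probability $\epsilon/10$. We condition on hidden layers that satisfy its bounds on $\hat\Sigma$. All further probabilities refer to the last layer. The resulting events are then intersected with the event of that lemma.

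**Part 1: the initial condition.** Let $\hat\Theta=\Theta-\Sigma+\hat\Sigma$, so that $\hat\Theta\succeq\hat\Sigma$ by Lemma C.3. For the rest of the proof, $\Gamma$ and $\gamma_i$ refer to $\hat\Theta^{1/2}S\hat\Theta^{1/2}$. Since $\|\hat\Theta^{1/2}-\Theta^{1/2}\|\le\sqrt\eta$ and $\operatorname{tr}\hat\Theta\le2b$, we have $\gamma_r\ge\tau/2$ and $\sum_i|\gamma_i|\le2b$.

Let $P$ project onto the orthogonal complement of the top $2r$ eigenvectors of $\hat\Theta$. Weyl's inequality and the trace bound give $\operatorname{tr}(P\hat\Theta)\le\beta+(2r+1)\eta\le2\beta$. So $P\Gamma P$ has trace norm at most $2\beta$, while $\Gamma-P\Gamma P$ has rank at most $4r$. Consequently,
$$\text{the }|\gamma_i|\text{ other than the }4r\text{ largest sum to at most }2\beta. \tag{4}$$

Using the pseudoinverse, set $W(0)=\hat\Theta^{-1/2}F(0)$. Then $F(0)=\hat\Theta^{1/2}W(0)$, and the columns of $W(0)$ are independent $\mathcal N(0,Q)$ with $Q\preceq\sigma^2I$. We claim that
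$$v^\top Qv\ge\tau^5\quad\text{for every unit }v\text{ in the span of the top }r\text{ eigenvectors of }\Gamma. \tag{5}$$
Write $v=\Gamma v'$ with $\|v'\|\le2/\tau$, and put $y=S\hat\Theta^{1/2}v'$. Then $v=\hat\Theta^{1/2}y$, $\|y\|^2\le8b/\tau^2$ and $v^\top Qv=\sigma^2y^\top\hat\Sigma y$. For $\xi\in(0,1)$, Lemma C.3 gives
$$1=y^\top\hat\Theta y\le\frac{L+1}\xi\,y^\top\hat\Sigma y+c\Big(\sqrt\xi+\frac\eta\xi\Big)\tau^{-2}.$$
Taking $\xi$ to be a small constant times $\tau^4$ makes the last term at most $1/2$, and (5) follows.

Let $w_i^\top$ be the rows of $W$ in an eigenbasis of $\Gamma$. For an index set $\mathcal J$, put $m_{\mathcal J}=\sum_{i\in\mathcal J}|\gamma_i|\|w_i\|^2$. We use three index sets:

- $\mathcal H$ indexes the $\min(5r,2N)$ largest $|\gamma_i|$.
- $\mathcal T$ is the complement of $\mathcal H$.
- $\mathcal S=\{i:|\gamma_i|\le2/T\}$.

Put $G=\sum_{i\in\mathcal H}w_iw_i^\top$. For some constant $c_1\ge1$, with probability at least $1-\epsilon/2$,
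$$\sqrt{\mathcal L(0)}\le\sqrt K+\|F(0)\|_F^2\le c_1\bar K,\qquad\|G(0)\|\le g_0:=c_1r,\qquad m_{\mathcal J}(0)\le c_1\bar K\sum_{i\in\mathcal J}|\gamma_i| \tag{6}$$
for $\mathcal J\in\{\mathcal T,\mathcal S,[2N]\}$. The first and third bounds follow from Gaussian concentration of the Frobenius norm. The second holds because a standard Gaussian $n\times K$ matrix has norm at most $\sqrt n+\sqrt K+s$ with probability at least $1-e^{-s^2/2}$.

**Part 2: approximate dynamics.** Define
$$u(t)=\int_0^t\sqrt{\mathcal L},\qquad\mathcal I=\{t\ge0:u(t)\le T\}.$$
Note that $\dot u=\|E\|_F\le c_1\bar K$. By (1) and Cauchy–Schwarz, for $t\in\mathcal I$,
$$\Big(\int_0^t\|\dot\theta\|\Big)^2\le u(t)\int_0^t\frac{-\dot{\mathcal L}}{\sqrt{\mathcal L}}\le2T\sqrt{\mathcal L(0)}\le R^2. \tag{7}$$
(If the loss reaches zero, the flow is stationary from then on.) We will show that $\mathcal I=[0,\infty)$. Until then, all times are taken in $\mathcal I$.

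By (7) and Lemma C.2, $\|F\|_F\le\|F(0)\|_F+cR\le1/\tau$ and $\|\dot F-4\hat\Theta SFE\|_F\le8\eta\dot u/\tau$. Define $W(t)$ by $\dot W=4\hat\Theta^{1/2}SFE$. Integration gives
$$\|F-\hat\Theta^{1/2}W\|_F\le8\tau^{87},\qquad\|W(t)-W(0)\|_F\le c\tau^{-3}. \tag{8}$$
Put $H=W^\top\Gamma^2W$. Substituting (8) into $\dot W$, into $C=F^\top SF$ and into $\dot C=\dot F^\top SF+F^\top S\dot F$ yields
$$\|\dot W-4\Gamma WE\|_F\le\zeta\dot u,\qquad\|C-W^\top\Gamma W\|_F\le\zeta,\qquad\|\dot C-4(EH+HE)\|_F\le\zeta\dot u. \tag{9}$$
If $|\gamma_i|\le s\le1$ for all $i\in\mathcal J$, the first bound in (9) and Grönwall's inequality give
$$\sqrt{m_{\mathcal J}(t)}\le e^{4su(t)}\big(\sqrt{m_{\mathcal J}(0)}+\zeta T\big). \tag{10}$$

**Part 3: eigenvalues of $C$ above one.** Let $\omega=\max(\lambda_{\max}(C)-1,0)$. We show that
$$\int_0^t\omega\le\frac{g_0}2+\frac t{8K}. \tag{11}$$

First let $t\le t_1:=8Kg_0$. By (4), the $|\gamma_i|$ with $i\in\mathcal T$ sum to at most $2\beta$, and each is at most $s=2\beta/r$. Moreover $su(t)\le sc_1\bar Kt_1\le16c_1^2/C_0\le1$. Put
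$$C_{\mathcal H}=\sum_{i\in\mathcal H}\gamma_iw_iw_i^\top,\qquad Z=C-C_{\mathcal H}.$$
By (3), (6), (9) and (10), $\|Z\|\le m_{\mathcal T}+\zeta\le c/(C_0\bar K)$. For large $C_0$, both $\|Z\|$ and $\|Z\|\|E\|$ are therefore at most $0.01$.

By (6), (8) and (9), $\dot G$ differs in norm by at most $1/2$ from
$$4(EC_{\mathcal H}+C_{\mathcal H}E)=8C(I-C)-4(EZ+ZE)\preceq2.08\,I.$$
Hence $\|G(t)\|\le g(t):=g_0+3t$.

At almost every time with $\omega>0$, we have $\dot\omega=v^\top\dot Cv$ for a unit top eigenvector $v$ of $C$. By (9),
$$\dot\omega\le-8\omega\,v^\top Hv+\zeta\dot u. \tag{12}$$
Almost everywhere on $\{\omega=0\}$ we have $\dot\omega=0$. For $\omega>0$, Cauchy–Schwarz gives
$$(v^\top Gv)(v^\top Hv)\ge(v^\top C_{\mathcal H}v)^2\ge0.99^2(1+\omega)^2,$$
so $8v^\top Hv\ge7(1+\omega)^2/g$. It follows that
$$\frac d{dt}\Big(\frac{g\,\omega}{1+\omega}\Big)\le3\omega-7\omega+g\zeta\dot u .$$
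Since $g(t_1)\zeta T\le1$, integration gives $\int_0^t\omega\le(g_0+1)/4\le g_0/2$.

Now let $t>t_1$. At some time in $[0,t_1]$ we have $\omega\le g_0/(2t_1)=1/(16K)$. Inequality (12) holds throughout $\mathcal I$, and $H\succeq0$. Thus $\omega(t)\le1/(16K)+\zeta T\le1/(8K)$, which proves (11).

**Part 4: passing the saddle points.** The eigenvalues $\gamma_i$ with $r/2<i\le r$ lie in $[\tau/2,4b/r]$. At most $3\Lambda$ dyadic intervals cover this range. So there are $\gamma\in[\tau/2,4b/r]$ and a set $\mathcal W\subset[r]$ of at least $r/(6\Lambda)$ indices with $\gamma_i\in[\gamma,2\gamma]$. Both depend only on the hidden layers, and $\gamma g_0\le c$.

*A small-ball event.* Set
$$D=\lceil900K\Lambda\rceil,\qquad q=K(D+1),\qquad m=\lceil4000\bar K^2\Lambda\rceil\ge4q.$$
For each $\mathcal J\subset\mathcal W$ of size $m$, consider the tuples $(\pi(\gamma_i))_{i\in\mathcal J}$, where $\pi$ is an $\mathbb R^K$-valued polynomial of degree at most $D$ with
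$$\tau^{-19}\le\|\pi(\gamma_i)\|\le\tau^{-29}\qquad(i\in\mathcal J). \tag{13}$$
These tuples lie in a space of dimension at most $q$. Choose a maximal $1$-separated subset $\mathcal N_{\mathcal J}$ of them for the norm $\max_i\|\cdot\|$. A volume comparison gives $|\mathcal N_{\mathcal J}|\le(3\tau^{-29})^q\le\tau^{-30q}$.

Fix $(y_i)\in\mathcal N_{\mathcal J}$. By (5), the Gaussian vector $(\langle y_i,w_i(0)\rangle/\|y_i\|)_{i\in\mathcal J}$ has covariance at least $\tau^5I$. Bounding its density shows that the event
$$|\langle y_i,w_i(0)\rangle|\le2\tau^{-4}\quad\text{for all }i\in\mathcal J \tag{14}$$
has probability at most $\big(4\tau^{15}\cdot0.4\,\tau^{-5/2}\big)^m\le\tau^{12m}$. There are at most $r^m\le\tau^{-2m}$ sets $\mathcal J$. So, outside an event of probability $\tau^{10m-30q}\le\tau^{2m}\le\epsilon/10$, no point of any net satisfies (14). We exclude this event. The total failure probability is less than $\epsilon$, and the remaining argument is deterministic.

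*Growth of the propagators.* Put $u_1=20K\Lambda/\gamma\le T/2$. Suppose, for a contradiction, that $\mathcal L>1/4$ up to and including the time at which $u=u_1$. During this period $t\le2u(t)$. Since $\operatorname{tr}E\ge\|E\|_F-2K\omega$, (11) gives
$$\int_0^t\omega\le\frac{g_0}2+\frac{u(t)}{4K},\qquad\int_0^t\operatorname{tr}E\ge\frac{u(t)}2-Kg_0 .$$
Let $U_z$ solve (2), with $z\in[\gamma,2\gamma]$. As $E\succeq-\omega I$, throughout the period we have
$$\|U_z(t)^{-1}\|\le\exp\Big(8\gamma\int_0^t\omega\Big)\le e^{4\gamma g_0+40\Lambda}\le\tau^{-41}. \tag{15}$$
At the end of the period, Liouville's formula gives
$$\|U_z\|\ge(\det U_z)^{1/K}\ge e^{40\Lambda-8\gamma g_0}\ge\tau^{-20}.$$

Define times $s_0,\dots,s_{20K}$ by $u(s_j)=j\Lambda/\gamma$. Between consecutive times, $\|U_z\|$ grows by a factor of at most $\tau^{-8}$. For $i\in\mathcal W$, let $j(i)\ge1$ be the first index with $\|U_{\gamma_i}(s_{j(i)})\|\ge\tau^{-20}$. Then $\|U_{\gamma_i}(s_{j(i)})\|\le\tau^{-28}$. Variation of constants, (9) and (15) give
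$$\|w_i(s_{j(i)})-U_{\gamma_i}(s_{j(i)})w_i(0)\|\le\tau^{-69}\zeta T\le1.$$
By (6) with $\mathcal J=[2N]$ and by (8), $\|w_i(t)\|\le\tau^{-4}/3$ for all $i\in\mathcal W$ and $t\in\mathcal I$. Therefore
$$\|U_{\gamma_i}(s_{j(i)})w_i(0)\|\le\tau^{-4}/3+1. \tag{16}$$

*Reduction to one polynomial.* At least $|\mathcal W|/(20K)$ indices share one value $j(i)=j$. Draw $e$ uniformly from $\{\pm K^{-1/2}\}^K$. For each unit vector $v$, the Paley–Zygmund inequality gives $\langle e,v\rangle^2\ge1/(2K)$ with probability at least $1/12$. Apply this to the top left singular vectors of the matrices $U_{\gamma_i}(s_j)$. We obtain one unit vector $e$ for which
$$\tau^{-20}/\sqrt{2K}\le\|U_{\gamma_i}(s_j)^\top e\|\le\tau^{-28}$$
holds on at least $r/(1440K\Lambda)$ indices. By (3), we can select a set $\mathcal J$ of $m$ such indices.

Picard iteration in (2) gives $U_z(s_j)=\sum_kz^kU^{(k)}$ with $\|U^{(k)}\|\le(4u_1)^k/k!$. For $0\le z\le2\gamma$, the terms of degree above $D$ have total norm at most
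$$\sum_{k>D}\frac{(160K\Lambda)^k}{k!}\le\sum_{k>D}2^{-k}\le1.$$
Let $\pi(z)$ be the truncation of $U_z(s_j)^\top e$ at degree $D$. It satisfies (13). By (16), $|\langle\pi(\gamma_i),w_i(0)\rangle|\le\tau^{-4}$ for all $i\in\mathcal J$. A point of $\mathcal N_{\mathcal J}$ within distance one of this tuple satisfies (14), which is a contradiction.

Hence the first time $t_*$ with $\mathcal L(t_*)\le1/4$ satisfies $u(t_*)\le T/2$ and $t_*\le2u(t_*)\le T$.

**Part 5: exponential convergence.** By (3), (4) and (6),
$$m_{\mathcal S}(0)\le c_1\bar K(8r/T+2\beta)\le c/C_1+c/C_0 .$$
For large $C_1$ and $C_0$, (10) with $s=2/T$ gives $m_{\mathcal S}\le1/8$ on $\mathcal I$. For $t\ge t_*$ we have $C\succeq I/2$. So for every unit vector $v$,
$$v^\top Hv\ge\frac2T\sum_{\gamma_i>2/T}\gamma_i\langle w_i,v\rangle^2\ge\frac2T\Big(\frac12-\frac18-\zeta\Big)\ge\frac1{2T}.$$
By (9),
$$\dot{\mathcal L}=-2\operatorname{tr}(E\dot C)\le-16\operatorname{tr}(EHE)+2\zeta\mathcal L\le-6\mathcal L/T.$$
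Thus $\mathcal L(t)\le\frac14e^{-6(t-t_*)/T}$ for $t\ge t_*$ in $\mathcal I$, and $u\le T/2+T/6<T$ on $\mathcal I$. By continuity, $\mathcal I=[0,\infty)$. Together with (7), this proves the theorem. ∎

### A.2 Proof of Theorem 4.3

**Part 1: length of the trajectory.** Let $\rho(y)$ be the distance from $y$ to $\{0,1,\dots,K\}$. We first show that every $F$ satisfies
$$\|\nabla\ell(F)\|_F^2\ge4\rho(\ell(F)). \tag{17}$$
Let $(\alpha_k,v_k)$ be the eigenpairs of $C$, with the $v_k$ orthonormal. Since $|\alpha_k|=|(Fv_k)^\top SFv_k|\le\|Fv_k\|^2$,
$$\|\nabla\ell\|_F^2=16\sum_k(1-\alpha_k)^2\|Fv_k\|^2\ge16\sum_k|\alpha_k|(1-\alpha_k)^2.$$
If $|\alpha|\ge1/4$, then $(1-\alpha)^2\le4|\alpha|(1-\alpha)^2$. If $|\alpha|<1/4$, then $|(1-\alpha)^2-1|=|\alpha|(2-\alpha)\le4|\alpha|(1-\alpha)^2$. So each term of $\ell=\sum_k(1-\alpha_k)^2$ lies within $4|\alpha_k|(1-\alpha_k)^2$ of $\{0,1\}$. Summing gives (17).

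Apply Lemma C.2 with $\eta=\mu/2$ and failure probability $\epsilon/2$. Gaussian concentration, as in (6), gives $\sqrt{\mathcal L(0)}\le c\bar K$ outside a further event of probability $\epsilon/2$. While $\|\theta-\theta_0\|\le R$, we have
$$-\dot{\mathcal L}=\|\dot\theta\|^2\ge\tfrac\mu2\|\nabla\ell\|_F^2\ge2\mu\rho(\mathcal L).$$
Also $\dot\theta=0$ almost everywhere on the set of times at which $\rho(\mathcal L)=0$. By a change of variables, the length up to the first exit from the ball is at most
$$\int_0^{\mathcal L(0)}\frac{dy}{\sqrt{2\mu\rho(y)}}\le\frac{2K+\sqrt{2\mathcal L(0)}}{\sqrt\mu}.$$
For large $C_2$ this is less than $R$. The flow therefore never exits, which proves the first claim.

**Part 2: the limit.** Finite length implies that $\theta(t)$ converges to some $\theta_\infty$. Since $\int\|\nabla\ell\|_F^2<\infty$, we have $\nabla\ell=0$ at the limit. There $FE=0$, so $CE=0$ and $C$ is an orthogonal projection.

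Suppose $C\ne I$, and take a unit vector $v$ with $Cv=0$. Then $Fv=FEv=0$, so $F$ has rank less than $K\le N$. The eigenspace $\{y:Sy=y\}$ has dimension $N$, and thus contains a unit vector $y$ with $F^\top y=0$. The matrix $F+syv^\top$ has cross-moment matrix $C+s^2vv^\top$, whence
$$\ell(F+syv^\top)=\ell(F)-2s^2+s^4.$$
For smooth $\phi$, the Hessian of $\mathcal L$ at $\theta_\infty$ is $J^*\nabla^2\ell\,J$, and $J$ is onto. So this Hessian has a negative eigenvalue.

We now use Theorem 2 of Lee et al. (2019). It states that, for a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point at which the derivative has an eigenvalue of modulus above one form a null set. The time-one map of the flow is such a map, and its derivative at $\theta_\infty$ is $\exp(-\nabla^2\mathcal L)$. Since $\theta_0$ has a density, the second claim follows.

**Part 3: a width-independent time.** Let $\Phi_t$ be the flow of $\dot F=-\Theta\nabla\ell(F)$. It is gradient flow for the linear model $F=\Theta^{1/2}W$, to which the arguments of Parts 1 and 2 apply from every initial point. Hence $\ell(\Phi_tF)\to0$ for almost every $F$.

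Lemma C.3 with small $\xi$ shows that $\Sigma\succ0$. We can thus choose $T_0$ such that $\ell(\Phi_{T_0}F)\le1/8$ with probability at least $1-\epsilon/2$ when $F$ has independent $\mathcal N(0,\sigma^2\Sigma)$ columns. As $\hat\Sigma\to\Sigma$ in probability, the law of $F(0)$ converges to this law in total variation. For large $M$ we therefore have $\ell(\Phi_{T_0}F(0))\le1/8$ with probability at least $1-\epsilon$.

As $M\to\infty$, Part 1 may be run with $\eta\to0$. On its event, $F(t)$ and $\Phi_tF(0)$ stay in a bounded set that does not depend on $M$, and $\dot F=-\Theta\nabla\ell(F)+O(\eta)$. Grönwall's inequality gives $\mathcal L(T_0)\le1/4$ for large $M$. From then on $\rho(\mathcal L)=\mathcal L$, so $\dot{\mathcal L}\le-2\mu\mathcal L$. ∎

### A.3 Proof of Corollary 4.4

Let $\Delta_k$ be as in Lemma C.1. On the ball of radius $R$, the $(k,l)$ entry of the NTK changes by at most
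$$\Delta_k(x)\|\nabla f_l(x';\theta_0)\|+\|\nabla f_k(x;\theta_0)\|\Delta_l(x')+\Delta_k(x)\Delta_l(x').$$
By that lemma, this has $L^2$ norm at most $c(R/\sqrt M)^\nu\sqrt{\log M}$. Here we use $M\ge R^8$ to absorb the last term. Markov's inequality gives the claim.

For $L=1$ and smooth $\phi$, the entry equals
$$\mathbf 1_{k=l}\langle a^1(x),a^1(x')\rangle+\frac{x^\top x'}M\sum_mV^2_{km}V^2_{lm}\phi'(h^1_m(x))\phi'(h^1_m(x')).$$
Moving $V^1$ changes the second term by at most $cRM^{-1}(\sum_m(V^2_{km}V^2_{lm})^2)^{1/2}$. Then moving $V^2$ changes it by at most $cRM^{-1}(\|V^2_{k\cdot}\|+\|V^2_{l\cdot}\|+R)$. Each vector $a^1$ moves by at most $cR/\sqrt M$. All resulting changes have $L^2$ norm at most $cR/\sqrt M$. ∎

## B PROOFS FROM SECTION 6

**Proof of Corollary 6.1.** The matrices $\Theta$ and $\Gamma$ have the same nonzero eigenvalues as the empirical versions of $\frac12\mathbb E[\Psi(x)\Psi(x)^*+\Psi(x^+)\Psi(x^+)^*]$ and $\bar\Gamma$. Since $\|\Psi\|^2=b$, these empirical operators have mean squared Hilbert–Schmidt error at most $b^2/N$. For fixed $r$, both $\gamma_r$ and $\sum_{i>2r}\lambda_i=b-\sum_{i\le2r}\lambda_i$ therefore converge in probability to their population values.

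The population tail tends to zero as $r\to\infty$. By the hypothesis, we can choose $r$ such that the population versions of all three richness conditions hold strictly with $\tau=\bar\gamma_r/2\le1/e$. For $N\ge N_0$, the sample is then $(r,\tau)$-rich with probability at least $1-\epsilon$. Theorem 4.2 supplies $M_0,T,R$ and gives $C(f_\infty)=I$.

Put $\psi_k(x)=(f_k(x;\theta_0),\nabla f_k(x;\theta_0))$ and $g_k=\langle(1,\theta-\theta_0),\psi_k\rangle$. For $\|\theta-\theta_0\|\le R$,
$$|f_k-g_k|\le R\Delta_k,\qquad|g_k|\le(1+R)\|\psi_k\|.$$
By Lemma C.1, the suprema over this ball of $\|C(f)-C(g)\|_F$ and $\|\bar C(f)-\bar C(g)\|_F$ have expectation $O(M^{-\nu/2}\sqrt{\log M})$.

Uniformly on the ball, each entry of $C(g)-\bar C(g)$ is at most $1+R^2$ times the largest Frobenius norm of a centered sample average of $\psi_k(x_n)\psi_l(x_n^+)^\top$, with $k,l\in[K]$. Given $\theta_0$, the summands are independent, and $\mathbb E\|\psi_k\|^4\le c$. So these norms have expectation $O(N^{-1/2})$. No implied constant depends on $N$ or $M$. The triangle inequality and Markov's inequality finish the proof. ∎

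## C TECHNICAL RESULTS

### C.1 Estimates at fixed inputs

Let $\Delta_k(x)$ be the supremum of $\|\nabla f_k(x;\theta)-\nabla f_k(x;\theta_0)\|$ over $\|\theta-\theta_0\|\le R$. For ReLU, the supremum also runs over all Jacobians at $\theta$, and the reference gradient at $\theta_0$ uses $\phi'(0)=0$.

**Lemma C.1 (Pointwise bounds).** Let $M\ge2$ and $1\le R\le\sqrt M$. Write $Y\lesssim y$ if $(\mathbb E|Y|^n)^{1/n}\le c_ny$ for every $n\ge1$, with $c_n$ depending only on $n,L,\phi,\sigma$. For unit $x,x'$, at initialization,
$$\langle a^L(x),a^L(x')\rangle-\Sigma^L(x,x')\lesssim M^{-1/2},\qquad K_0(x,x')_{kl}-\mathbf 1_{k=l}\Theta^L(x,x')\lesssim M^{-1/4},$$
$$|f_k(x)|+\|\nabla f_k(x)\|\lesssim1,\qquad\Delta_k(x)\lesssim(R/\sqrt M)^\nu\sqrt{\log M}.$$

*Proof.* By Hölder's inequality, bounds of this type can be multiplied. Backpropagation reads
$$\delta_k^{L+1}=e_k,\qquad v_k^j=(V^{j+1})^\top\delta_k^{j+1},\qquad\delta_k^j=\phi'(h^j)\odot v_k^j/\sqrt M,\qquad\nabla_{V^j}f_k=\delta_k^j(a^{j-1})^\top.$$
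The norms of $V^1x$, of $V^2,\dots,V^L$, and of any one row of $V^{L+1}$ are $\lesssim\sqrt M$. Hence the suprema of $\|a^j\|$ and $\|\delta_k^j\|$ over the ball are $\lesssim1$. This bounds the gradient. It also bounds $f_k(x)$, which is conditionally centered Gaussian with variance $\sigma^2\|a^L\|^2$.

**Part 1: forward pass.** Given the earlier layers, the pairs $(h_m^j(x),h_m^j(x'))$ are independent Gaussians, with covariance $\sigma^2$ times the Gram matrix of $a^{j-1}(x),a^{j-1}(x')$. So the averages over $m$ of $\phi(h^j_m(x))\phi(h^j_m(x'))$ and of $\phi'(h^j_m(x))\phi'(h^j_m(x'))$ differ from their conditional means by $\lesssim M^{-1/2}$.

The limiting covariance has positive diagonal. In a fixed neighborhood of it, the first mean is a Lipschitz function of the covariance and the second is $1/2$-Hölder. For smooth $\phi$, the first fact follows by Gaussian interpolation, and the second by coupling the Gaussians through the square roots of their covariances. For ReLU, with standard deviations $s,s'$ and correlation $\cos\vartheta$, the two means are
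$$\frac{ss'(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)}{2\pi}\qquad\text{and}\qquad\frac{\pi-\vartheta}{2\pi},$$
and both facts follow directly.

By induction on $j$, the first average is within $\lesssim M^{-1/2}$ of $\Sigma^j$, and the second is within $\lesssim M^{-1/4}$ of $\dot\Sigma^j$. At each step, the induction hypothesis shows that the covariance leaves the neighborhood with probability $O(M^{-n})$ for every $n$, so this event is negligible.

**Part 2: backward pass.** For $j<L$, write $V=V^{j+1}$, and let $\Pi$ project onto the span of $a^j(x),a^j(x')$. The preactivations and the vectors $\delta^{j+1}$ at these two inputs depend on $V$ only through $V\Pi$. Let $V'$ be an independent copy of $V$. Then $\tilde V=V(I-\Pi)+V'\Pi$ has the law of $V$ and is independent of those quantities. Moreover,
$$v_k^j=\tilde V^\top\delta_k^{j+1}+\Pi V^\top\delta_k^{j+1}-\Pi V'^\top\delta_k^{j+1}.$$

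Given the network, the last term is a Gaussian vector in at most two dimensions, so its norm is $\lesssim1$. For the middle term, note that $\delta_k^{j+1}=Av_k^L/\sqrt M$, where $A$ depends only on the hidden layers and $\|A\|\lesssim1$. Given the hidden layers, this term is also Gaussian in at most two dimensions, with covariance of norm at most $\sigma^2\|V\|^2\|A\|^2/M\lesssim1$.

So $v_k^j$ equals $\tilde V^\top\delta_k^{j+1}$ up to a vector of norm $\lesssim1$. For $j=L$ this holds exactly, with $\tilde V=V^{L+1}$. Since the columns of $\tilde V$ are independent Gaussians, we get $\|v_k^j\|_\infty\lesssim\sqrt{\log M}$ and, using Part 1,
$$\langle\delta_k^j(x),\delta_l^j(x')\rangle-\sigma^2\dot\Sigma^j\langle\delta_k^{j+1}(x),\delta_l^{j+1}(x')\rangle\lesssim M^{-1/4}.$$
Inserting this into $K_0(x,x')_{kl}=\sum_{j=0}^L\langle a^j(x),a^j(x')\rangle\langle\delta_k^{j+1}(x),\delta_l^{j+1}(x')\rangle$ proves the bound on $K_0$.

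**Part 3: perturbation.** Let $[Y]$ denote the supremum of $\|Y(\theta)-Y(\theta_0)\|$ over the ball. The forward recursion gives $[h^j]\lesssim R$ and $[a^j]\lesssim R/\sqrt M$.

For smooth $\phi$, this implies $[\phi'(h^j)]\lesssim R$. For ReLU and any $s>0$,
$$[\phi'(h^j)]^2\le\#\{m:|h_m^j|\le s\}+[h^j]^2/s^2.$$
Take $s=(R^2/M)^{1/3}$. The count is conditionally binomial, with success probability at most $cs$ outside the negligible event of Part 1. So both terms are $\lesssim Ms$. For both kinds of activation we obtain $[\phi'(h^j)]/\sqrt M\lesssim(R/\sqrt M)^\nu$.

Finally, $[v_k^L]\le R$, and with unbracketed quantities taken at $\theta_0$,
$$[\delta_k^j]\le\frac{c[v_k^j]+\|v_k^j\|_\infty[\phi'(h^j)]}{\sqrt M},\qquad[v_k^{j-1}]\le\|V^j\|[\delta_k^j]+R\sup_\theta\|\delta_k^j(\theta)\|.$$
Downward induction gives $[\delta_k^j]\lesssim(R/\sqrt M)^\nu\sqrt{\log M}$, and the bound on $\Delta_k$ follows. ∎

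### C.2 Estimates on the sample

**Lemma C.2 (Kernel bounds independent of $N$).** Let $R\ge1$, $\eta,\epsilon\in(0,1)$ and $M\ge c(RK/(\eta\epsilon))^8$. With probability at least $1-\epsilon$,
$$\|\hat\Sigma-\Sigma\|\le\eta,\qquad|\operatorname{tr}(\hat\Sigma-\Sigma)|\le\eta,\qquad\|JJ^*-\Theta\|\le\eta$$
for every Jacobian $J$ at every $\theta$ with $\|\theta-\theta_0\|\le R$. In the last bound, $\Theta$ acts on $\mathbb R^{2N\times K}$ by left multiplication.

*Proof.* Let $J_0$ be the Jacobian at $\theta_0$. Because of the normalization by $2N$, squared Frobenius norms and traces are averages over inputs. Lemma C.1 therefore gives
$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2+\mathbb E|\operatorname{tr}(\hat\Sigma-\Sigma)|^2\le c/M,\qquad\mathbb E\|J_0J_0^*-\Theta\|_F^2\le cK^2M^{-1/2},$$
$$\mathbb E\sup\|J-J_0\|^2\le\frac1{2N}\sum_{i,k}\mathbb E\Delta_k(z_i)^2\le cK(R^2/M)^{1/3}\log M.$$
By the assumption on $M$, each right side is at most a small constant times $\eta^2\epsilon$. Apply Markov's inequality, and use $\|\Theta\|\le b$ to bound $\|J_0\|$ and hence $\|JJ^*-J_0J_0^*\|$. ∎

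### C.3 Comparing the two kernels

**Lemma C.3 (The initialization excites the leading directions).** For every dataset and every $\xi\in(0,1)$,
$$\Sigma\preceq\Theta\preceq\frac{L+1}\xi\Sigma+c\sqrt\xi\,I.$$

*Proof.* Let $q_j=\Sigma^j(x,x)$. The Hermite expansion of $\phi$ gives $\Sigma^j=\kappa_j(\Sigma^{j-1})$ and $\sigma^2\dot\Sigma^j=\kappa_j'(\Sigma^{j-1})$, where $\kappa_j$ is a power series on $[-q_{j-1},q_{j-1}]$ with nonnegative coefficients (Daniely et al., 2016). By Part 1 of the proof of Lemma C.1, $\kappa_j'$ is $1/2$-Hölder.

Put $g_j=\kappa_L\circ\dots\circ\kappa_{j+1}$, with $g_L$ the identity. Then $g_j(t)=\sum_ng_{jn}t^n$ has nonnegative coefficients, $g_j'$ is $1/2$-Hölder, and
$$\Sigma^L=g_j(\Sigma^j),\qquad\Theta^L=\sum_{j=0}^L\Sigma^jg_j'(\Sigma^j).$$
Let $A_{jn}$ be the matrix with entries $\Sigma^j(z_i,z_k)^n/(2N)$. By the Schur product theorem it is positive semidefinite, and its trace is $q_j^n$. For each $j$ we have $\Sigma=\sum_ng_{jn}A_{jn}$, and $\Theta=\sum_{j,n}ng_{jn}A_{jn}$. The term $j=L$ equals $\Sigma$, which proves the lower bound.

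For the upper bound, set $d_n=n-(1-(1-\xi)^n)/\xi\ge0$, so that $n\le1/\xi+d_n$. The $j$-th term of $\Theta$ is then at most $\Sigma/\xi$ plus the identity times
$$\sum_ng_{jn}d_nq_j^n=q_jg_j'(q_j)-\frac{g_j(q_j)-g_j((1-\xi)q_j)}\xi\le c\sqrt\xi .$$
The last step uses the mean value theorem and the Hölder bound. Summing over $j$ completes the proof. ∎
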